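# A Midpoint Proof of the Convergence of Averaging Schemes for Fixed Point Problems in $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnanti and Perakis showed that if a nonexpansive self-map of a closed, convex subset of Euclidean space has a fixed point, then recursive averaging converges to a fixed point whenever its steplengths $\lambda_k\in(0,1)$ satisfy $\sum_k\min(\lambda_k,1-\lambda_k)=+\infty$. We give a short proof of this theorem. The standard proof expands a squared distance in order to estimate the residuals of the iterates. Our proof makes no estimate of the residuals. It uses the triangle inequality, compactness, and the fact that the midpoint of a chord lies strictly inside a ball. It applies unchanged to any strictly convex norm on $R^n$, and to continuous maps that have a fixed point and are nonexpansive only around their fixed points. As an application, we weaken a steplength condition for the averaged generalized steepest descent method on linear systems whose matrix is positive definite and has a positive semidefinite square.

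## 1 Introduction

Many algorithms for optimization and equilibrium problems search for a fixed point of a map $T:K\to K$ on a closed, convex set $K\subseteq R^n$. Often the map is only **nonexpansive**, that is, $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in K$. Its iterates can then circle a fixed point forever, as those of a rotation do. One remedy, which goes back to Mann [12] and Krasnosel'skii [10], is to move only part of the way from $x_k$ to $T(x_k)$:

$$x_{k+1}=(1-\lambda_k)x_k+\lambda_kT(x_k),\qquad x_1\in K,\quad 0\le\lambda_k\le1. \tag{1}$$

Magnanti and Perakis [11, Theorem 1] studied this scheme, written as a weighted average, for the norm $\|x\|_G=(x^tGx)^{1/2}$ of a symmetric, positive definite matrix $G$. They showed that if $T$ is nonexpansive and has a fixed point, and if

$$\sum_{k=1}^\infty m_k=+\infty,\qquad\text{where } m_k=\min(\lambda_k,1-\lambda_k), \tag{2}$$

then the iterates and their projections on the set of fixed points converge to the same fixed point. How little does a proof of this result require? In this paper we show that a qualitative fact about midpoints suffices.

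The convergence result has several earlier proofs. Groetsch [8] used the modulus of convexity of a uniformly convex space to show that the residuals $\|T(x_k)-x_k\|$ tend to zero when $\sum_k\lambda_k(1-\lambda_k)=+\infty$, a condition equivalent to (2). Magnanti and Perakis combined a case analysis with the monotonicity of the residuals. The simplest earlier proof that we know derives the inequality

$$\|x_{k+1}-p\|_G^2\le\|x_k-p\|_G^2-\lambda_k(1-\lambda_k)\|T(x_k)-x_k\|_G^2 \tag{3}$$

for each fixed point $p$ from a quadratic identity. This proof appears in the book of Bauschke and Combettes [3, Theorem 5.15], and Bai, Li, Yu and Liang [1] have recently formalized it (see also [4, Section 3]). All of these arguments first show that the residuals become small, and then pass to a limit point.

Our proof omits that intermediate stage. Its ingredients are classical. Edelstein [6] used strict convexity and compactness to treat constant steplengths. Dotson [5] treated continuous quasi-nonexpansive maps in the same setting, with steplengths that cluster in $(0,1)$. Splitting a segment at its midpoint is the usual device behind estimates in uniformly convex spaces such as Groetsch's. Our contribution is to combine these ideas. Once compactness gives the midpoint step a uniform gain, a general step inherits the fraction $2m_k$ of that gain, and (2) finishes the proof.

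In Section 2 we prove the theorem and compare the proof with the standard one. In Section 3 we apply it to the generalized steepest descent method, and in Section 4 we conclude with an open question. None of our proofs relies on a cited result. We end this introduction with two definitions.

**Definition 1.** *A norm is **strictly convex** if*

$$u\ne v\ \text{ and }\ \|v\|\le\|u\|\quad\text{imply}\quad\Big\|\frac{u+v}{2}\Big\|<\|u\|. \tag{4}$$

Every norm $\|\cdot\|_G$ is strictly convex, since for such $u$ and $v$ the parallelogram law gives $\|u+v\|_G^2=2\|u\|_G^2+2\|v\|_G^2-\|u-v\|_G^2<4\|u\|_G^2$.

**Definition 2.** *A map $T:K\to K$ is **quasi-nonexpansive** if its set $F$ of fixed points is nonempty and $\|T(x)-p\|\le\|x-p\|$ for all $x\in K$ and $p\in F$.*

A nonexpansive map with a fixed point is continuous and quasi-nonexpansive. A *projection* of $x$ on $F$ is a point of $F$ nearest to $x$.

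## 2 Convergence of averaging schemes for fixed point problems

We start with a familiar observation, which is also Lemma 1 of [11].

**LEMMA 1:**

If $K$ is convex, $T:K\to K$ is quasi-nonexpansive and $p\in F$, then the distances $\|x_k-p\|$ from the iterates (1) to $p$ never increase.

**Proof:** The closed ball with center $p$ and radius $\|x_k-p\|$ contains $x_k$ and $T(x_k)$. Being convex, it contains $x_{k+1}$. Q.E.D.

**THEOREM 1:**

Give $R^n$ a strictly convex norm. Let $K\subseteq R^n$ be closed and convex, and let $T:K\to K$ be continuous and quasi-nonexpansive. If the steplengths satisfy (2), then the iterates (1) converge to a fixed point $x^*$ of $T$, and their projections on $F$ also converge to $x^*$.

**Proof:** By Lemma 1, the closure $C$ of $\{x_1,x_2,\dots\}$ is a compact subset of $K$. It suffices to show that $C$ contains a fixed point $x^*$. Indeed, $\|x_k-x^*\|$ then decreases to its infimum, which is zero, and any projection $l_k$ of $x_k$ on $F$ satisfies $\|l_k-x_k\|\le\|x^*-x_k\|\to0$.

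Suppose that $C$ contains no fixed point, and place the origin at a point of $F$. Each $x\in C$ satisfies $T(x)\neq x$ and $\|T(x)\|\le\|x\|$. By (4), the midpoint $h(x)=\frac12(x+T(x))$ therefore has smaller norm than $x$. Since $h$ is continuous and $C$ is compact, there is an $\epsilon>0$ with

$$\|h(x)\|\le\|x\|-\epsilon\qquad\text{for all }x\in C.$$

The point $x_{k+1}$ lies between $h(x_k)$ and an endpoint $e_k$ of the segment $[x_k,T(x_k)]$. Namely,

$$x_{k+1}=(1-2m_k)\,e_k+2m_k\,h(x_k),$$

with $e_k=x_k$ if $\lambda_k\le\frac12$ and $e_k=T(x_k)$ otherwise. Since $\|e_k\|\le\|x_k\|$, the triangle inequality gives

$$\|x_{k+1}\|\le\|x_k\|-2\epsilon\, m_k.$$

By (2), the norms $\|x_k\|$ eventually become negative, which is impossible. Q.E.D.

The theorem of Magnanti and Perakis is a special case.

**Corollary 1** (Magnanti and Perakis [11, Theorem 1])**:**

Let $K\subseteq R^n$ be closed and convex. Suppose that $T:K\to K$ is nonexpansive in the norm $\|\cdot\|_G$ and has a fixed point. Let $a_k>0$ and $a(k)=a_k/(a_1+\dots+a_k)$, and assume that $\sum_k\min(a(k),1-a(k))=+\infty$. Then for any $x_1\in K$, the averages

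$$x_k=\frac{a_1x_1+a_2T(x_1)+\dots+a_kT(x_{k-1})}{a_1+\dots+a_k}$$

and their projections on $F$ converge to the same fixed point of $T$.

**Proof:** These averages satisfy (1) with $\lambda_k=a(k+1)$, so Theorem 1 applies. Q.E.D.

**Remarks:**

1. For a fair comparison, we should strip the standard proof of everything that it does not need in $R^n$, including weak convergence and the monotonicity of the residuals. Five steps remain:

   (a) Expand $\|x_{k+1}-p\|_G^2$ for a general steplength to obtain (3).

   (b) Sum over $k$.

   (c) Compare $\lambda_k(1-\lambda_k)$ with $m_k$, and deduce that the residuals have lower limit zero.

   (d) Extract a subsequence along which the residuals tend to zero and the iterates converge, and show that its limit is a fixed point.

   (e) Use the monotonicity of the distances to pass to the whole sequence.

   Our proof keeps (b) and (e). It replaces (a) by the triangle inequality and (4), which needs only the sign of the last term in the parallelogram law. It replaces both (c) and (d) by the fact that a positive continuous function on a compact set has a positive minimum. The standard proof is itself short, so the saving in length is modest. The main simplification is that no quantitative convexity estimate and no limit statement about the residuals remain.

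2. Projections on $F$ exist because $F$ is closed. The proof does not need their uniqueness, but this too follows from (4). Suppose that a point $z$ between two fixed points $p$ and $q$ were not fixed. Then $h(z)$ would be closer than $z$ to both, giving
$$\|p-q\|\le\|p-h(z)\|+\|h(z)-q\|<\|p-z\|+\|z-q\|=\|p-q\|.$$
So $F$ is convex. Two distinct nearest points would then have a nearer midpoint in $F$.

3. The dimension enters the convergence argument only through the compactness of $C$. The same proof therefore works for a compact, convex set $K$ in any strictly convex normed space. Without compactness, convergence in norm can fail even in Hilbert space [7].

4. Condition (2) cannot be dropped (see also [2, Remark 2.5]). For $T(x)=-x$ on the real line, $|x_{k+1}|=(1-2m_k)|x_k|$. If $x_1\ne0$, every $m_k<\frac12$ and $\sum_km_k<+\infty$, then the iterates stay away from the only fixed point.

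The next example shows that our proof needs strictly less than the standard one: Theorem 1 applies, but the analogue of (3) is false.

**Example:**

Give $K=R^2$ the strictly convex norm $\|(u,v)\|=(u^4+v^4)^{1/4}$, and consider the isometry $T(u,v)=(u,-v)$. Take $p=0$, $x_1=(1,s)$ and $\lambda_k=\frac12$, so that $x_2=(1,0)$. Then

$$\|x_1\|^2-\|x_2\|^2=\sqrt{1+s^4}-1\le \frac{s^4}{2},\qquad\text{while}\qquad\lambda_1(1-\lambda_1)\|T(x_1)-x_1\|^2=s^2.$$

So (3) fails in this norm for small $s\ne0$, even if we multiply its last term by any fixed positive constant.

## 3 On the convergence of averages for the generalized steepest descent method

Consider the system $f(x)=Mx-b=0$, where the matrix $M$ is positive definite but not necessarily symmetric. Let $x^*$ be its solution. The generalized steepest descent method of Hammond and Magnanti [9] uses the map given by $T(x^*)=x^*$ and

$$T(x)=x-\theta(x)f(x),\qquad\theta(x)=\frac{f(x)^tf(x)}{f(x)^tMf(x)},\qquad x\ne x^*. \tag{5}$$

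When $M^2$ is positive semidefinite, Magnanti and Perakis [11, Theorem 10] showed that this map is nonexpansive around $x^*$. Their proof that the residuals decrease requires nonexpansiveness everywhere, so here they assumed that the series (2) diverges along every subsequence. That assumption excludes equal weights $a_k=1$. Theorem 1 makes it unnecessary, as would the argument (a)–(e) above.

**THEOREM 2:**

Suppose that $M$ is positive definite and $M^2$ is positive semidefinite. If the steplengths satisfy (2), then the iterates (1) of the map (5) converge to $x^*$ from every starting point in $R^n$.

**Proof:** We repeat the computation used in [11]. Let $S=\frac12(M+M^t)$. For $x\ne x^*$, write $d=x-x^*$, $f=Md$ and $\theta=\theta(x)>0$. Then $2d^tSf=d^tM^2d+f^tf$ and $\theta f^tSf=f^tf$. Therefore,

$$\|T(x)-x^*\|_S^2=\|d\|_S^2-2\theta\,d^tSf+\theta^2f^tSf=\|d\|_S^2-\theta\,d^tM^2d\le\|x-x^*\|_S^2.$$

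Since $\theta f\ne0$, the only fixed point is $x^*$, and so $T$ is quasi-nonexpansive in the norm $\|\cdot\|_S$. The same inequality shows that $T$ is continuous at $x^*$, and (5) shows that it is continuous elsewhere. Theorem 1 now applies with $K=R^n$. Q.E.D.

## 4 Conclusions and open questions

We have proved the averaging theorem of Magnanti and Perakis, including its statement about projections, without estimating residuals. The proof also explains the form of their condition: $2\min(\lambda_k,1-\lambda_k)$ is the weight that the $k$th step places on the midpoint. The price of this economy is that the argument, unlike one based on (3), gives neither a rate for the residuals nor weak convergence in Hilbert space. Neither is part of their theorem.

For nonexpansive maps with a fixed point, the iterates converge under (2) in every norm on $R^n$, strictly convex or not. This follows from the residual bound of Cominetti, Soto and Vaisman [4], whose proof is much longer and uses random walks. It suggests the following question:

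*Does convergence in an arbitrary norm on $R^n$ have a proof as short as that of Theorem 1?*
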